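\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\operatorname{Re}}

\title{Sharp Convergence Factors of the $\alpha$-Circulant Parallel-in-Time Iteration for Nonlinear and Time-Dependent Problems under a Lipschitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zhou and Zhou proved that the block $\alpha$-circulant iteration for $y'+Ay=g(t)$ contracts by $\alpha/(1-\alpha)$ if $A$ is diagonalizable and the one-step method is stable. We extend this theorem to $y'+Ay=f(t,y)$. The matrix $A$ need not be diagonalizable, and $f$ is globally Lipschitz, possibly only in an energy norm. Each iteration still costs one linear $\alpha$-circulant solve. We bound the convergence factor by a quantity $\rho_*$ computed from the transfer function of the integrator. For multistep methods in one-leg form, the worst case over $f$ lies in $[\rho_*/(1+2\rho_*),\rho_*]$, and it equals $\rho_*$ for a suitable complex phase of $\alpha$. Now let $A$ be accretive. If $f$ has Lipschitz constant $\theta$ relative to the Hermitian part of $A$, then algebraically stable Runge--Kutta methods with positive weights and A-stable one-leg methods contract by $\max\{\theta,\alpha/(1-\alpha)\}$ on time windows of any length $T$. For $L$-Lipschitz $f$, we find the exact worst-case factor of backward Euler, the midpoint rule and BDF2. As the step size tends to zero, their convergence threshold becomes $LT=\ln(1/(2\alpha))$. If $f$ is also dissipative, a shift of the preconditioner gives mesh-independent convergence of every A-stable one-leg method, for all $L$, $T$ and $0<\alpha<1/2$.
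\end{abstract}

\section{Introduction}\label{sec1}
This paper concerns the parallel-in-time solution of
\begin{equation}\label{ode}
y'+Ay=f(t,y),\quad 0<t<T,\qquad y(0)=y_0,\qquad A\in\mathbb C^{m\times m}.
\end{equation}
Fix an inner product on $\mathbb C^m$ and put $A_H=(A+A^*)/2$. We call $A$ \emph{accretive} if $A_H\ge0$. For Hermitian $Q\ge0$, write $\|w\|_Q=\langle Qw,w\rangle^{1/2}$. Our standing hypothesis is that, for some such $Q$,
\begin{equation}\label{lip}
|\langle f(t,y)-f(t,\tilde y),w\rangle|\le\|y-\tilde y\|_Q\|w\|_Q\qquad\text{for all }t,y,\tilde y,w.
\end{equation}
No regularity in $t$ is required. Real systems are included by extending $f$ as $f(t,\re y)$. Typical cases are the following.
\begin{itemize}
\item Linear equations with constant coefficients: $f=g(t)$ and $Q=0$.
\item Semilinear wave, Schr\"odinger and reaction--diffusion equations with an $L$-Lipschitz term: $Q=LI$.
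\item Quasilinear or variable-coefficient diffusion $y'+F(t,y)=0$, where the Jacobian is symmetric and $0<c_1A_0\le\partial_yF\le c_2A_0$. With $A=\frac{c_1+c_2}2A_0$ and $f=Ay-F$, we have $Q=\theta A$, where $\theta=\frac{c_2-c_1}{c_2+c_1}<1$. Here the ordinary Lipschitz constant of $f$ typically blows up under mesh refinement.
\end{itemize}

Diagonalization in time goes back to Maday and R{\o}nquist \cite{MR}. Its iterative form was developed in \cite{MPW,GW}; see \cite{GWZ} for a survey. To describe it, take $N$ steps of size $\tau=T/N$ with a scheme
\begin{equation}\label{scheme}
y_{n+1}=Ry_n+\tau Bf_n(Y_n),\qquad Y_n=Cy_n+\tau Df_n(Y_n),\qquad 0\le n<N.
\end{equation}
The vector $Y_n$ collects the stage values. The map $f_n$ acts stage by stage and satisfies \eqref{lip}. For a Runge--Kutta method with matrix $\Theta$ and weights $b$, we assume that $J=(I+\tau\Theta\otimes A)^{-1}$ exists, and then
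\[
B=(b^\top\otimes I)J,\quad C=J(\bm1\otimes I),\quad D=J(\Theta\otimes I),\quad R=I-\tau(b^\top\otimes A)C.
\]
Let $S_\alpha\in\mathbb C^{N\times N}$ have ones on the subdiagonal, $\alpha$ in position $(1,N)$ and zeros elsewhere. Put
\[
\mathcal P_\alpha=I-S_\alpha\otimes\begin{bmatrix}R&0\\C&0\end{bmatrix},\qquad \mathcal K=\mathcal P_0.
\]
In the unknown $\bm u=(y_{n+1},Y_n)_{n=0}^{N-1}$, the scheme is an all-at-once system $\mathcal K\bm u=\bm b(\bm u)$, where $\bm b$ contains $y_0$ and the values of $f_n$. We study the iteration
\begin{equation}\label{iter}
\mathcal P_\alpha(\bm u^{k+1}-\bm u^k)=\bm b(\bm u^k)-\mathcal K\bm u^k.
\end{equation}
A scaled Fourier transform splits each iteration into $N$ independent linear systems. A sequence generated by \eqref{iter} is called a \emph{run}. The \emph{convergence factor} is the supremum of $\limsup_k\|\bm u^k-\tilde{\bm u}^k\|^{1/k}$ over pairs of runs. Unless stated otherwise, $0<\alpha<1$.

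For $f=g(t)$ and diagonalizable $A$, Wu, Zhou and Zhou \cite{WZZ} showed that the error, measured in an eigenbasis, contracts by $\alpha/(1-\alpha)$ for every stable one-step method. For stable multistep methods they obtained $c\alpha/(1-c\alpha)$ with a constant $c\ge1$. Later work on the linear problem includes spectral bounds \cite{WZZ2} and a GMRES theory for block Toeplitz systems \cite{LLH}.

For nonlinear problems, Gander and Halpern \cite{GH} proposed to use a time average of the Jacobian as $A$. Gander and Wu \cite{GW} proved convergence of an iteration that solves a \emph{nonlinear} $\alpha$-periodic problem at every step. Exponential integrators are treated in \cite{GC} under a one-sided Lipschitz condition. The closest result to ours is due to \v{C}aklovi\'c \cite{Cak}. In the form reported in \cite[(23)]{asQ}, it estimates the factor for collocation methods and $L$-Lipschitz $f$ by
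\begin{equation}\label{old}
\frac{\vartheta LT+\alpha}{1-\alpha},
\end{equation}
where $\vartheta$ depends on the method. This requires $\vartheta LT<1$, however small $\alpha$ is, and it gives no mesh-independent bound in the third example above. Robust solvers are known in related parabolic settings. Egger and Schafelner \cite{ES} use a fixed-point iteration with a time-invariant operator for nonlinear time-periodic problems. Neum\"uller and Smears \cite{NS} use an Uzawa method for backward Euler with time-dependent self-adjoint operators.

The question we address is: \emph{what replaces $\alpha/(1-\alpha)$ when the preconditioner contains only part of the equation?} Put $W=(\tau Q)^{1/2}$, acting on each stage, and define
\begin{equation}\label{H}
H(s)=W\big(D+C(sI-R)^{-1}B\big)W,\qquad q(\sigma)=\frac{|\alpha|\sigma^N}{1-|\alpha|\sigma^N}.
\end{equation}
Let $\sigma_0$ be the spectral radius of $R$, and suppose that $|\alpha|\sigma_0^N<1$. Theorem~\ref{main} shows, with an explicit error estimate, that the convergence factor is at most
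\begin{equation}\label{rhostar}
\rho_*=\inf_{\sigma_0<\sigma<|\alpha|^{-1/N}}\max\Big\{\sup_{|s|>\sigma}\|H(s)\|,\ q(\sigma)\Big\}.
\end{equation}
The results of \cite{WZZ} correspond to $H=0$. For one-leg multistep methods, Theorem~\ref{exact} gives a matching lower bound for each individual pair $A,Q$, up to the effect of the phase of $\alpha$. For accretive $A$ we obtain three explicit results.
\begin{itemize}
\item If $Q=\theta A_H$, the factor is at most $\max\{\theta,\alpha/(1-\alpha)\}$, independently of $T$, $\tau$ and $A$. This holds for algebraically stable Runge--Kutta methods with positive weights and for A-stable one-leg methods (Theorems~\ref{rk} and~\ref{astable}).
\item If $Q=LI$, we determine the exact worst-case factor of backward Euler, the midpoint rule and BDF2 (Corollary~\ref{three}). As $N\to\infty$, it tends to the root $\rho\ge\alpha/(1-\alpha)$ of
\begin{equation}\label{lambert}
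\rho\,\ln\frac{\rho}{\alpha(1+\rho)}=LT.
\end{equation}
For fixed $LT>0$, this root behaves like $LT/\ln(1/\alpha)$ as $\alpha\to0$.
\item If $f$ is Lipschitz and dissipative, a shift of $A$ gives mesh-independent convergence of A-stable one-leg methods for every $T$ and every $\alpha<1/2$ (Corollary~\ref{shift}). Without the shift, convergence can fail even for a norm-conserving problem whose exact time average is $A$.
\end{itemize}

Several of our tools are classical. Weighted transfer-function bounds are standard for waveform relaxation, which is the case $\alpha=0$ \cite{MN,LO}. The function $V$ below is the available storage of Willems \cite{Wil}. Rank-one extremal perturbations come from the theory of stability radii \cite{HP}. The shift follows Zarantonello \cite{Zar}, and shifts are also used to damp time-parallel Newton methods \cite{Lu}. The main step here is to combine the storage inequality with the head--tail condition of \cite{GW,WZZ} by convexity. The two sources of error then enter through their maximum rather than their sum.

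Section~\ref{sec2} proves the general estimate and treats one-step methods. Section~\ref{sec3} treats multistep methods and sharpness. Section~\ref{sec4} discusses what remains open.

\section{Convergence of iteration \eqref{iter} for one-step methods}\label{sec2}
The states $y_n$ in \eqref{scheme} may lie in any finite-dimensional Hilbert space. Stage vectors carry the norm $\|Y\|^2=\sum_i\omega_i\|Y_i\|^2$ with fixed weights $\omega_i>0$, and seminorms are extended in the same way.

\begin{assumption}\label{ass}
There are $\sigma>0$ and finite $M,\kappa,\gamma\ge0$ such that $\|R^n\|\le M\sigma^n$ for $n\ge0$, $\|H(s)\|\le\gamma$ for $|s|>\sigma$, and, for all $x$,
\[
\sum_{n\ge0}\sigma^{-2n}\|WCR^nx\|^2\le\kappa^2\|x\|^2,\qquad
\sum_{n\ge0}\sigma^{-2n-2}\|(R^nBW)^*x\|^2\le\kappa^2\|x\|^2.
\]
\end{assumption}
Such constants exist for every $\sigma>\sigma_0$. In the applications we bound them independently of the discretization.

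Written row by row, \eqref{iter} reads
\begin{equation}\label{rows}
\begin{gathered}
y_{n+1}^{k+1}=Ry_n^{k+1}+\tau Bf_n(Y_n^k),\qquad Y_n^{k+1}=Cy_n^{k+1}+\tau Df_n(Y_n^k),\\
y_0^{k+1}=y_0+\alpha(y_N^{k+1}-y_N^k).
\end{gathered}
\end{equation}
The last equation is the head--tail condition. For two runs, put $e_n^k=y_n^k-\tilde y_n^k$ and $E_n^k=Y_n^k-\tilde Y_n^k$. A solution of \eqref{scheme} is a constant run, so bounds on these differences are also error bounds.

\begin{theorem}\label{main}
Suppose that \eqref{lip} and Assumption~\ref{ass} hold, and let $\alpha\in\mathbb C$ satisfy $0<|\alpha|\sigma^N<1$. Put $q=q(\sigma)$ and $\rho=\max\{\gamma,q\}$. Then $\mathcal P_\alpha$ is invertible, the convergence factor is at most $\rho$, and for $k\ge1$,
\begin{equation}\label{est}
\max_{0\le n\le N}\sigma^{-n}\|e_n^k\|\le Mq^k\varepsilon+2(1+q)\kappa\,k^{3/2}\rho^{k-1}\eta,
\end{equation}
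where
\[
\varepsilon=\sigma^{-N}\|e_N^0\|,\qquad \eta=\kappa\varepsilon+\Big(\sum_{n<N}\sigma^{-2n}\|WE_n^0\|^2\Big)^{1/2}.
\]
If $\rho<1$, then \eqref{scheme} has exactly one solution, and every run converges to it.
\end{theorem}

\begin{proof}
Put $\hat\alpha=\alpha\sigma^N$, $\beta=|\hat\alpha|$, $\hat R=R/\sigma$ and $\hat B=BW/\sigma$. A null vector of $\mathcal P_\alpha$ is determined by its component $y_N$, which satisfies $y_N=\hat\alpha\hat R^Ny_N$. Since $\hat R$ is power bounded and $\beta<1$, the null vector vanishes.

Let $x_n^k=\sigma^{-n}e_n^k$ and $v_n^k=\sigma^{-n}WE_n^k$. By \eqref{lip} and the Riesz representation theorem, there are vectors $\phi_n^k$ with
\[
\tau\big(f_n(Y_n^k)-f_n(\tilde Y_n^k)\big)=\sigma^nW\phi_n^k,\qquad\|\phi_n^k\|\le\|v_n^k\|.
\]
Hence \eqref{rows} gives
\begin{equation}\label{scaled}
\begin{gathered}
x_{n+1}^{k+1}=\hat Rx_n^{k+1}+\hat B\phi_n^k,\qquad v_n^{k+1}=WCx_n^{k+1}+WDW\phi_n^k,\\
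x_0^{k+1}=\hat\alpha(x_N^{k+1}-x_N^k).
\end{gathered}
\end{equation}
Norms of sequences indexed by $n$ will be $\ell^2$ norms.

\emph{Step 1: a storage function.} Consider the recursion in the first line of \eqref{scaled} for all $n\ge0$, with initial state $x$ and input $\phi\in\ell^2$. Its output is $v=\mathcal Ox+\mathcal T\phi$, where $\mathcal Ox=(WC\hat R^nx)_{n\ge0}$. The operator $\mathcal T$ is the causal convolution with generating function $H(\sigma/\zeta)$, $|\zeta|<1$. Assumption~\ref{ass} and Parseval's identity give $\|\mathcal O\|\le\kappa$ and $\|\mathcal T\|\le\gamma$.

For $\mu>\rho$, define
\[
V(x)=\sup_{\phi\in\ell^2}\big(\|\mathcal Ox+\mathcal T\phi\|^2-\mu^2\|\phi\|^2\big).
\]
Completing the square yields
\[
V(x)=\|\mathcal Ox\|^2+\big\langle(\mu^2-\mathcal T^*\mathcal T)^{-1}\mathcal T^*\mathcal Ox,\mathcal T^*\mathcal Ox\big\rangle\le\frac{\mu^2\kappa^2}{\mu^2-\gamma^2}\|x\|^2.
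\]
In particular, $V$ is a nonnegative Hermitian form and is therefore convex. In the supremum defining $V(x_0^{k+1})$, fix the first $N$ inputs to be $\phi^k$ and optimize over the others. Since $\|\phi^k\|\le\|v^k\|$, this gives
\begin{equation}\label{diss}
\|v^{k+1}\|^2+V(x_N^{k+1})\le V(x_0^{k+1})+\mu^2\|v^k\|^2.
\end{equation}

\emph{Step 2: the head--tail condition.} Up to a factor of modulus one, $x_0^{k+1}$ is the convex combination $\beta x_N^{k+1}+(1-\beta)(-qx_N^k)$. Therefore
\begin{equation}\label{convex}
V(x_0^{k+1})\le\beta V(x_N^{k+1})+(1-\beta)q^2V(x_N^k).
\end{equation}
Inserting this into \eqref{diss} and using $q<\mu$, we get
\[
\|v^{k+1}\|^2+(1-\beta)V(x_N^{k+1})\le\mu^2\big(\|v^k\|^2+(1-\beta)V(x_N^k)\big).
\]
For a given $k\ge1$, apply this inequality $k$ times with $\mu^2=(1+1/k)\rho^2$. Then $\mu^2/(\mu^2-\gamma^2)\le k+1$ and $\mu^{2k}\le4\rho^{2k}$, so
\begin{equation}\label{vbound}
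\|\phi^k\|\le\|v^k\|\le2\sqrt{k+1}\,\rho^k\eta.
\end{equation}
This bound is also true for $k=0$.

\emph{Step 3: the maximum norm.} Put $w_n^k=\sum_{j<n}\hat R^{n-1-j}\hat B\phi_j^k$, so that $x_n^{k+1}=\hat R^nx_0^{k+1}+w_n^k$. The last inequality of Assumption~\ref{ass} and duality give
\begin{equation}\label{reach}
\|\hat R^pw_n^k\|\le\kappa\|\phi^k\|\qquad\text{for all }p\ge0.
\end{equation}
Let $\Gamma=(I-\hat\alpha\hat R^N)^{-1}$ and $Z=-\hat\alpha\hat R^N\Gamma$. Solving the head--tail condition, we find
\[
x_N^{k+1}=Zx_N^k+\Gamma w_N^k,\qquad x_0^{k+1}=\hat\alpha\Gamma(w_N^k-x_N^k).
\]
It follows that
\[
x_n^k=w_n^{k-1}+\hat\alpha\hat R^n\Gamma\Big(w_N^{k-1}-Z^{k-1}x_N^0-\sum_{j=0}^{k-2}Z^{k-2-j}\Gamma w_N^j\Big).
\]
The matrices $\hat\alpha\Gamma$, $Z$ and $\Gamma$ are power series in $\hat R$. The absolute values of their coefficients sum to $q$, $q$ and $1+q$, respectively. Multiply the series out first, and then apply $\|\hat R^p\|\le M$ or \eqref{reach} once to each term. The result is
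\[
\|x_n^k\|\le Mq^k\varepsilon+(1+q)\kappa\sum_{j=0}^{k-1}q^{k-1-j}\|\phi^j\|.
\]
Together with \eqref{vbound}, this proves \eqref{est}.

Since $E_n^k=Ce_n^k+\sigma^nDW\phi_n^{k-1}$, the stage differences are also $O(k^{3/2}\rho^k)$. Thus the convergence factor is at most $\rho$. If $\rho<1$, comparing the runs $(\bm u^k)$ and $(\bm u^{k+1})$ shows that the increments are summable. The limit solves \eqref{scheme} by continuity. Comparing two constant runs gives uniqueness.
\end{proof}

\begin{remark}
If $Q=0$ and $\|R^n\|\le M$, we may take $\sigma=1$ and $\kappa=\gamma=0$. Then
\[
\max_n\|e_n^k\|\le M\Big(\frac{\alpha}{1-\alpha}\Big)^k\|e_N^0\|.
\]
Applied to each eigencomponent with $M=1$, this gives \cite[Theorem~2.1]{WZZ}. For multistep methods, written as in Section~\ref{sec3}, it replaces $(c\alpha/(1-c\alpha))^k$ by $M(\alpha/(1-\alpha))^k$. The stability constant is paid only once, which agrees with the BDF4 experiment in \cite{WZZ}.
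\end{remark}

Our first application covers every stable method.

\begin{corollary}\label{lipcor}
Let $Q=LI$, $\|R^n\|\le M$ for all $n$, and $\|B\|,\|C\|,\|D\|\le c$. For every $\ell>0$, Assumption~\ref{ass} holds with
\[
\sigma=e^{\ell/N},\qquad\gamma=cL\tau+c^2MLT/\ell,\qquad\kappa^2=c^2M^2L(\tau+T/\ell).
\]
In particular, every run converges if $\alpha<1/2$ and $cL\tau+c^2MLT/\ln(1/(2\alpha))<1$.
\end{corollary}

\begin{proof}
For $|s|>\sigma$, the Neumann series gives $\|(sI-R)^{-1}\|\le M/(\sigma-1)\le MN/\ell$. Also $W^2=\tau LI$ and $\sum_n\sigma^{-2n}\le1+N/\ell$. These facts give $\gamma$ and $\kappa$. For the last claim, take $\ell$ slightly below $\ln(1/(2\alpha))$, so that $\gamma<1$ and $q(\sigma)<1$.
\end{proof}

For example, let $A$ be accretive, and take an A-stable Runge--Kutta method whose matrix $\Theta$ has its eigenvalues in the open right half-plane. Von Neumann's inequality states that $\|g(\tau A)\|\le\sup_{\re z\ge0}|g(z)|$ for rational $g$ \cite[Section~IV.11]{HW}. Hence $M=1$, and $c$ depends only on the method.

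We turn to $Q=\theta A_H$. A Runge--Kutta method with weights $b_i>0$ is \emph{algebraically stable} if the matrix with entries $m_{ij}=b_i\Theta_{ij}+b_j\Theta_{ji}-b_ib_j$ is positive semidefinite. The Gauss, Radau IIA and Lobatto IIIC methods are examples. For such methods the squared norm itself serves as a storage function. We take $\omega_i=b_i$.

\begin{theorem}\label{rk}
Let $A$ be accretive, let \eqref{lip} hold with $Q=\theta A_H$, and let the Runge--Kutta method be algebraically stable with positive weights. Put
\[
\rho=\max\Big\{\theta,\frac{\alpha}{1-\alpha}\Big\},\qquad
\mathcal D_k=\tau\sum_{n<N}\|E_n^k\|_{A_H}^2,\qquad
\mathcal E_k=\mathcal D_k+(1-\alpha)\|e_N^k\|^2.
\]
Then, for $k\ge1$,
\begin{equation}\label{rkest}
\mathcal E_k\le\rho^2\mathcal E_{k-1},\qquad\max_n\|e_n^k\|^2\le\frac{\rho^{2k}}{1-\alpha}\,\mathcal E_0.
\end{equation}
Every run converges if $\theta<1$ and $\alpha<1/2$. If $\Theta$ is invertible, then $\rho$ is the supremum of the convergence factors over all such $A$ and $f$.
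\end{theorem}

\begin{proof}
Let $K_i$ be the $i$th stage of $-(I\otimes A)E_n^{k+1}+f_n(Y_n^k)-f_n(\tilde Y_n^k)$. The standard Runge--Kutta identity \cite[Section~IV.12]{HW} reads
\[
\|e_{n+1}^{k+1}\|^2-\|e_n^{k+1}\|^2=2\tau\sum_ib_i\re\langle K_i,E_{n,i}^{k+1}\rangle-\tau^2\sum_{i,j}m_{ij}\langle K_i,K_j\rangle.
\]
By algebraic stability and \eqref{lip}, the right-hand side is at most
\[
-2\tau\|E_n^{k+1}\|_{A_H}^2+2\tau\theta\|E_n^k\|_{A_H}\|E_n^{k+1}\|_{A_H}
\le-\tau\|E_n^{k+1}\|_{A_H}^2+\tau\theta^2\|E_n^k\|_{A_H}^2.
\]
Summation over $n$ gives
\begin{equation}\label{rksum}
\|e_N^{k+1}\|^2+\mathcal D_{k+1}\le\|e_0^{k+1}\|^2+\theta^2\mathcal D_k,
\end{equation}
and the same right-hand side bounds every $\|e_n^{k+1}\|^2$. By \eqref{convex} with $V=\|\cdot\|^2$ and $\sigma=1$, that right-hand side is at most $\alpha\|e_N^{k+1}\|^2+\rho^2\mathcal E_k$. Hence $\mathcal E_{k+1}\le\rho^2\mathcal E_k$, and
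\[
\|e_n^{k+1}\|^2\le\frac{\alpha}{1-\alpha}\mathcal E_{k+1}+\rho^2\mathcal E_k\le\frac{\rho^2}{1-\alpha}\mathcal E_k.
\]
This proves \eqref{rkest}. The bound on the convergence factor and the convergence of runs follow as at the end of the proof of Theorem~\ref{main}.

For $A=0$ and $f=0$, we have $e_N^{k+1}=-\frac{\alpha}{1-\alpha}e_N^k$. Next take a scalar $A>0$ and $f=\theta Ay$. As $A\to\infty$, we have $C\to0$ and $\tau AD\to I$. Also $\tau AB$ converges, and $R$ tends to a limit of modulus at most one. The iteration matrix therefore converges, and its limit satisfies $E_n^{k+1}=\theta E_n^k$. So $\theta$ is an eigenvalue of the limit. Sharpness follows from continuity of the spectral radius.
\end{proof}

\begin{remark}
In Theorem~\ref{rk}, one extra vector removes the restriction $\alpha<1/2$. Replace $y_N^k$ in the head--tail condition by $z^k$, where $z^{k+1}=(1-\alpha^2)y_N^{k+1}+\alpha^2z^k$. The matrix $\mathcal P_\alpha$ is unchanged. With $\xi^k=z^k-\tilde z^k$, expansion gives
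\[
\|e_N^{k+1}\|^2-\alpha^2\|e_N^{k+1}-\xi^k\|^2=\frac{\|\xi^{k+1}\|^2-\alpha^2\|\xi^k\|^2}{1-\alpha^2}.
\]
By \eqref{rksum}, each iteration multiplies $\mathcal D_k+\|\xi^k\|^2/(1-\alpha^2)$ by at most $\max\{\theta,\alpha\}^2$, for every $\alpha\in(0,1)$.
\end{remark}

\section{Convergence of iteration \eqref{iter} for linear multistep methods}\label{sec3}
Let $N\ge r$. Given starting values $y_{1-r},\dots,y_0$, we use an $r$-step method in one-leg form:
\begin{equation}\label{oneleg}
\sum_{j=0}^ra_jy_{n+1-j}+\tau AY_n=\tau f_n(Y_n),\qquad Y_n=\sum_{j=0}^rb_jy_{n+1-j}.
\end{equation}
For BDF methods and the midpoint rule this is the usual scheme. With $f_n=\sum_jb_jg(t_{n+1-j})$, it is the general linear multistep scheme of \cite{WZZ}. We assume that the real polynomials $a(s)=\sum_ja_js^{r-j}$ and $b(s)=\sum_jb_js^{r-j}$ are coprime, with $a_0\ne0$, $a(1)=0$ and $a'(1)=b(1)=1$. We also assume that $a_0I+\tau b_0A$ is invertible. Put $\delta=a/b$.

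In the state $\bm y_n=(y_n,\dots,y_{n+1-r})$, the method has the form \eqref{scheme} with a single stage. The matrix $R$ is the block companion matrix, and the only nonzero block of $B$ is $(a_0I+\tau b_0A)^{-1}$. Each iteration \eqref{rows} amounts to one solve with $\sum_jS_\alpha^j\otimes(a_jI+\tau b_jA)$, which is the multistep preconditioner of \cite{WZZ}. Note that \eqref{rows} forms $Y_n^k$ from the modified starting values $\bm y_0^k$. Inserting sequences proportional to $s^n$ into \eqref{oneleg} gives
\[
H(s)=b(s)W\big(a(s)I+\tau b(s)A\big)^{-1}W=W\big(\delta(s)I+\tau A\big)^{-1}W,
\]
where the second form applies when $b(s)\ne0$.

We first show that \eqref{rhostar} is the right quantity for each individual method and matrix.

\begin{theorem}\label{exact}
Fix the method \eqref{oneleg} and $A$, $Q$, $\tau$, $N$. Let $\alpha\in\mathbb C\setminus\{0\}$ satisfy $|\alpha|\sigma_0^N<1$. Let $\rho_{\rm w}(\alpha)$ be the supremum of the convergence factors over all $f_n$ satisfying \eqref{lip}. Then
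\[
\frac{\rho_*}{1+2\rho_*}\le\rho_{\rm w}(\alpha)\le\rho_*,\qquad\max_{|\omega|=1}\rho_{\rm w}(\omega\alpha)=\rho_*.
\]
The lower bounds are realized by linear, time-independent $f$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{main}, so we may assume $\rho_*>0$. By the maximum principle, for $\sigma>\sigma_0$ we have
\[
\gamma(\sigma):=\sup_{|s|>\sigma}\|H(s)\|=\max_{|s|=\sigma}\|H(s)\|.
\]
This function is continuous and nonincreasing, while $q(\sigma)$ increases to infinity as $\sigma\uparrow|\alpha|^{-1/N}$. There are two cases.

\emph{Case 1: $\gamma(\sigma)=q(\sigma)$ for some $\sigma$.} The common value is $\rho_*$. Choose $s$ with $|s|=\sigma$ and a unit vector $\phi$ such that $v=H(s)\phi$ has norm $\rho_*$. Put
\begin{equation}\label{lambda}
\lambda=\frac{\alpha s^N}{\alpha s^N-1},\qquad\text{so that}\qquad\lambda=\alpha s^N(\lambda-1).
\end{equation}
Since $|\alpha s^N|=\rho_*/(1+\rho_*)$, we have $\rho_*/(1+2\rho_*)\le|\lambda|\le\rho_*$. Moreover $|\lambda|=\rho_*$ when $\alpha s^N>0$, which can be arranged by rotating $\alpha$. Define
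\[
x=(sI-R)^{-1}BW\phi,\qquad Y=Cx+DW\phi,\qquad
\tau f(z)=\lambda\frac{\langle Wz,v\rangle}{\|v\|^2}W\phi.
\]
Then $|\langle f(z),w\rangle|\le(|\lambda|/\rho_*)\|z\|_Q\|w\|_Q$, so \eqref{lip} holds. Also $WY=v$, and hence $\tau f(Y)=\lambda W\phi$. Direct substitution, using \eqref{lambda}, shows that
\[
\bm y_n^k=\lambda^ks^nx,\qquad Y_n^k=\lambda^ks^nY
\]
satisfies \eqref{rows} with zero initial data. This run is nonzero. Comparing it with the zero run shows that the convergence factor is at least $|\lambda|$.

\emph{Case 2: $\gamma(\sigma)<q(\sigma)$ for all admissible $\sigma$.} Then $\rho_*=q(\sigma_0)$. Take an eigenpair $Rx=sx$ with $|s|=\sigma_0$, and use the same run with $Y=Cx$ and $f=0$.
\end{proof}

We now evaluate the bound for A-stable methods, for which $\delta$ is analytic with $\re\delta>0$ on $\{|s|>1\}\cup\{\infty\}$. Dahlquist's theorem (\cite{Dah}; see also \cite[Section~V.6]{HW}) provides a real symmetric positive definite $r\times r$ matrix $G$, depending only on the method, such that all sequences satisfy
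\begin{equation}\label{G}
\|\bm y_{n+1}\|_G^2-\|\bm y_n\|_G^2\le2\re\Big\langle\sum_ja_jy_{n+1-j},\sum_jb_jy_{n+1-j}\Big\rangle.
\end{equation}
Here $\|\cdot\|_G$ is the norm induced by $G\otimes I$, and we use it on the state space. For $\ell>0$, put
\begin{equation}\label{d}
\sigma=e^{\ell/N},\qquad d=\frac1\tau\min_{|s|=\sigma}\re\delta(s).
\end{equation}
Harnack's inequality for $\re\delta(1/\zeta)$ and the concavity of $\tanh$ on $[0,\infty)$ give
\begin{equation}\label{harnack}
Td\ge\delta(\infty)N\tanh\frac{\ell}{2N}\ge\delta(\infty)\tanh\frac\ell2>0.
\end{equation}

\begin{theorem}\label{astable}
Let the method be A-stable, let $A$ be accretive, and let \eqref{lip} hold with $Q=\theta A_H+LI$, where $\theta,L\ge0$. With $\sigma$ and $d$ from \eqref{d}, Assumption~\ref{ass} holds with
\[
M=1,\qquad\gamma=\max\{\theta,L/d\},\qquad\kappa^2=\theta/2+cL(\tau+T/\ell),
\]
where $c$ depends only on the method. If $L=0$, then \eqref{rkest} holds as well, with state differences measured in the $G$-norm.
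\end{theorem}

\begin{proof}
For $|s|>\sigma$, the minimum principle gives $\re\delta(s)\ge\tau d$. Let $z=(\delta(s)I+\tau A)^{-1}W\phi$. Then
\[
\|Wz\|^2=\tau\theta\|z\|_{A_H}^2+\tau L\|z\|^2\le\gamma\re\langle(\delta(s)I+\tau A)z,z\rangle=\gamma\re\langle\phi,Wz\rangle.
\]
Thus $\|H(s)\|\le\gamma$.

For a solution of \eqref{oneleg} with a given forcing $f_n$, inequality \eqref{G} becomes
\begin{equation}\label{energy}
\|\bm y_{n+1}\|_G^2-\|\bm y_n\|_G^2\le-2\tau\|Y_n\|_{A_H}^2+2\tau\re\langle f_n,Y_n\rangle.
\end{equation}
Taking $f_n=0$ gives $\|R\|\le1$ and $\tau\sum_n\|CR^nx\|_{A_H}^2\le\|x\|_G^2/2$. Taking $\bm y_0=0$ and $f_n=A_H^{1/2}\psi_n$ gives, for every $n$,
\[
\Big\|\tau\sum_{j<n}R^{n-1-j}BA_H^{1/2}\psi_j\Big\|_G^2\le\frac\tau2\sum_{j<n}\|\psi_j\|^2.
\]
By duality, $\tau\sum_n\|(R^nB)^*x\|_{A_H}^2\le\|x\|_G^2/2$. These bounds account for the term $\theta/2$ in $\kappa^2$.

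The vector $Cx$ is a fixed linear combination of the components of $x$ and $Rx$. Also $\|(a_0I+\tau b_0A)^{-1}\|\le1/|a_0|$, because $a_0/b_0>0$. So $\|B\|$ and $\|C\|$ are bounded in terms of the method. Since $\tau\sum_n\sigma^{-2n}\le\tau+T/\ell$, we obtain the remaining term of $\kappa^2$.

For $L=0$, repeat the proof of \eqref{rkest} with \eqref{energy} in place of the Runge--Kutta identity.
\end{proof}

For three standard methods the resulting factor is exact for real positive $\alpha$.

\begin{corollary}\label{three}
Consider backward Euler, the midpoint rule or BDF2, and let $0<\alpha<1$. Let $\sigma_L\in[1,\alpha^{-1/N})$ be the unique root of $q(\sigma)\delta(\sigma)=\tau L$, and put $\rho_L=q(\sigma_L)$. The supremum of the convergence factors, over all accretive $A$ and all $f$ satisfying \eqref{lip} with $Q=\theta A_H+LI$, equals $\max\{\theta,\rho_L\}$. As $N\to\infty$ with $T$ fixed, $\rho_L$ tends to the root of \eqref{lambert}.
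\end{corollary}

\begin{proof}
The three functions $\delta(s)$ are
\[
1-s^{-1},\qquad 2\,\frac{s-1}{s+1},\qquad(1-s^{-1})+\tfrac12(1-s^{-1})^2.
\]
Each increases from $0$ on $[1,\infty)$, so $\sigma_L$ is well defined. For $|s|=\sigma>1$ and $\chi=\cos\arg s$, their real parts are
\[
1-\frac\chi\sigma,\qquad\frac{2(\sigma^2-1)}{\sigma^2+2\sigma\chi+1},\qquad\frac32-\frac{2\chi}\sigma+\frac{2\chi^2-1}{2\sigma^2}.
\]
All three decrease in $\chi\in[-1,1]$, so $d=\delta(\sigma)/\tau$. Theorems~\ref{main} and~\ref{astable} with $\sigma=\sigma_L$ give the upper bound. If $L=0$, let $\sigma\downarrow1$ instead.

For the scalar problem $A=0$, $f=-Ly$, take $s=\sigma_L$ in \eqref{lambda}. Then $\lambda=-\rho_L$ and $\lambda\delta(s)=-\tau L$, so $y_n^k=\lambda^ks^n$ is a run. The value $\theta$ is approached by $f=\theta Ay$ with a scalar $A\to\infty$, exactly as in Theorem~\ref{rk}.

Finally, write $\sigma_L=e^{\ell/N}$. Then $\ell=\ln(\rho_L/(\alpha(1+\rho_L)))$ and $\rho_LN\delta(e^{\ell/N})=LT$. The limit follows because $N\delta(e^{\ell/N})\to\ell$ uniformly on $[0,\ln(1/\alpha)]$.
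\end{proof}

\begin{remark}
Applying $\ln x\ge1-1/x$ to \eqref{lambert} gives $\rho\le(LT+\alpha)/(1-\alpha)$, with strict inequality for $L>0$. This is \eqref{old} with $\vartheta=1$. Equation \eqref{lambert} itself gives $\rho<1$ exactly when $LT<\ln(1/(2\alpha))$. For $\alpha=10^{-4}$, the admissible value of $LT$ rises from about $1$ to about $8.5$.
\end{remark}

For dissipative problems, the limit on the window can be removed without changing the discrete solution.

\begin{corollary}\label{shift}
Apply an A-stable method \eqref{oneleg} to $y'+A_0y=F(t,y)$. Suppose that $A_0$ is accretive, $F$ is $L$-Lipschitz in $y$, and $\re\langle F(t,y)-F(t,\tilde y),y-\tilde y\rangle\le0$. Let $0<\alpha<1/2$ and $0<\ell<\ln(1/(2\alpha))$. Use the splitting
\[
A=A_0+\nu I,\qquad f=F+\nu y,\qquad\nu=L^2/d.
\]
Then \eqref{est} holds with $\sigma=e^{\ell/N}$, $M=1$ and
\[
\rho=\max\Big\{\frac{L}{\sqrt{L^2+d^2}},\ \frac{\alpha e^\ell}{1-\alpha e^\ell}\Big\}<1.
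\]
Both $\kappa$ and $1/(1-\rho)$ are bounded in terms of $LT$, $\alpha$, $\ell$ and the method.
\end{corollary}

\begin{proof}
By dissipativity, $f$ has Lipschitz constant $L'=\sqrt{L^2+\nu^2}$. Take $Q=L'I$. For $|s|>\sigma$, the Hermitian part of $\delta(s)I+\tau A$ is at least $\tau(d+\nu)I$. Therefore
\[
\|H(s)\|\le\frac{\sqrt{L^2+\nu^2}}{d+\nu}=\frac{L}{\sqrt{L^2+d^2}}.
\]
Theorem~\ref{astable} supplies $M=1$ and $\kappa^2=cL'(\tau+T/\ell)$. The uniform bounds follow from \eqref{harnack} and $\tau\le T$.
\end{proof}

Higher-order BDF methods can be treated when $A$ is Hermitian. The $r$-step BDF method is $A(\varphi_r)$-stable, with $\varphi_r\approx86.0^\circ$, $73.4^\circ$, $51.8^\circ$, $17.8^\circ$ for $r=3,4,5,6$ \cite[Section~V.2]{HW}. The constant $1/\sin\varphi_r$ below is familiar from the analysis of implicit--explicit schemes \cite{Akr}.

\begin{corollary}\label{bdf}
Let $A$ be Hermitian positive definite, let \eqref{lip} hold with $Q=\theta A$, and use the $r$-step BDF method with $3\le r\le6$. In the product norm on states, Assumption~\ref{ass} holds with $\sigma=1$, $\gamma=\theta/\sin\varphi_r$, $M=c$ and $\kappa^2=c\theta$, where $c$ depends only on $r$. Hence the convergence factor is at most $\max\{\theta/\sin\varphi_r,\alpha/(1-\alpha)\}$, independently of $T$, $\tau$ and $A$.
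\end{corollary}

\begin{proof}
Assumption~\ref{ass} does not involve $f$, so it suffices to verify it for each eigenvalue $z>0$ of $\tau A$. For $|s|>1$, the point $-\delta(s)$ lies outside the open sector of half-angle $\varphi_r$ about the positive axis. Thus $|\delta(s)+z|\ge z\sin\varphi_r$, which gives $\gamma$.

The companion matrix $R(z)$ is continuous on $[0,\infty]$ and has spectral radius below one on $(0,\infty]$. Near $z=0$ it has a simple eigenvalue $1-z+O(z^2)$, and its other eigenvalues stay in a disc of radius less than one. This yields the standard bound $\|R(z)^n\|\le c_1e^{-c_2n\min\{z,1\}}$ with $c_2>0$; see \cite[Chapter~10]{Tho}. Also $\|B\|,\|C\|\le c_3/(1+z)$ and $W^2=\theta z$. Both sums in Assumption~\ref{ass} are therefore at most
\[
\frac{c\,\theta z}{(1+z)^2\min\{z,1\}}\|x\|^2\le c\,\theta\|x\|^2.\qedhere
\]
\end{proof}

We close the section by testing whether time averaging, or conservation of the norm, could improve \eqref{lambert} substantially. Use the midpoint rule with $m=2$ and $N\ge2$. Choose $\varrho>0$ such that
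\[
\ell:=\ln\frac{\varrho}{\alpha\sqrt{1+\varrho^2}}>0,
\]
and put $\lambda=\mathrm i\varrho$ and $\omega=e^{2\pi\mathrm i/N}$. Let $s_1$ and $s_2=\omega s_1$ be $N$th roots of $\lambda/(\alpha(\lambda-1))$ with $|\arg s_j|\le2\pi/N$. Write $\delta(s_j)=\tau(d_j+\mathrm i\nu_j)$ with $d_j,\nu_j$ real. Since $|s_j|=e^{\ell/N}>1$, we have $d_j>0$. Define
\[
A=-\mathrm i\begin{bmatrix}\nu_1&0\\0&\nu_2\end{bmatrix},\qquad
f_n(Y)=\mathrm iL\begin{bmatrix}0&\omega^{-n}\\\omega^n&0\end{bmatrix}Y,\qquad L=\varrho\sqrt{d_1d_2}.
\]
The full coefficient matrix is skew-Hermitian at every step, so the scheme conserves the norm. Its average over the $N$ steps is exactly $A$.

Now set
\[
Y_{n,j}^k=\lambda^ks_j^nd_j^{-1/2},\qquad y_{n,j}^k=\frac{2}{1+s_j}Y_{n,j}^k,\qquad j=1,2.
\]
The difference equations in \eqref{rows} reduce to $\lambda\sqrt{d_1d_2}=\mathrm iL$, and the head--tail condition reduces to \eqref{lambda}. So this is a run, and the convergence factor is at least $\varrho$. As $N\to\infty$, we have $Td_j\to\ell$, and hence
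\[
LT\to\varrho\,\ln\frac{\varrho}{\alpha\sqrt{1+\varrho^2}}.
\]
This differs from \eqref{lambert} only in that $\sqrt{1+\varrho^2}$ replaces $1+\varrho$. For $\alpha<1/2$ and $\varrho=1$, the iteration fails to converge at values of $LT$ tending to $\ln(1/(2\alpha))+\frac12\ln2$. Thus, for time-dependent coefficients with the averaged matrix, stability alone does not imply convergence.

\section{Conclusion and discussion}\label{sec4}
Under the Lipschitz condition \eqref{lip}, the factor $\alpha/(1-\alpha)$ of \cite{WZZ} is a special case of the minimax quantity \eqref{rhostar}. For accretive $A$ and the methods of Theorems~\ref{rk} and~\ref{astable}, a nonlinearity of relative size $\theta\le\alpha/(1-\alpha)$ leaves the linear bound unchanged. An ordinary Lipschitz term limits the window to a length of order $\ln(1/\alpha)/L$ in the worst case. For dissipative terms and A-stable one-leg methods, a shift removes this limit, although the resulting bound approaches one as $LT$ grows.

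Several questions remain open. The lower bound in Theorem~\ref{exact} uses a single stage. With several stages, the rank-one perturbation need not act stage by stage, so $\rho_*$ may exceed the true worst case. Multistep methods that average the nonlinear term itself, rather than its argument, lead to a different head--tail condition and are not covered. We have also kept $A$ fixed during the iteration, assumed \eqref{lip} globally, and worked in exact arithmetic. Rounding errors grow as $\alpha$ decreases \cite{GW}, so in practice they limit how far a smaller $\alpha$ can enlarge the window.

\end{document}
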